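\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\I}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{State-Independent Attacks on Linear Time-Invariant Networks:\\ A Two-Sided Internal Model Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An attacker can destabilize a synchronizing network by reproducing one of its natural modes at a root node. We determine how much the attacker must know about that mode. We consider arbitrary bounded state-independent attacks on finite-dimensional linear time-invariant networks that synchronize and have no exponentially growing mode. Heterogeneous agents, dynamic protocols and Jordan blocks are allowed. Over a horizon $T$, attacks of unit amplitude correspond to distributions $\mu$ on frequency cells of width $1/T$. Every $\mu$ yields one attack that, in all such networks at once, causes a deviation of order $T^q\sqrt{\mu(I)}$ through each imaginary pole of order $q$ of the attack transfer function lying in a cell $I$. Conversely, every attack is dominated by some $\mu$. Both statements hold up to network-dependent constants. We deduce an exact integral test for the growth of the peak deviation that needs no knowledge of the frequencies, and exact growth exponents when a frequency is known to lie in a given set. In particular, one fixed signal of size $O(t^{-1/2})$ destabilizes every such network that has an imaginary pole exposed to the attack, while all disagreements tend to zero.
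\end{abstract}

\end{frontmatter}

\section{Introduction}
A distributed multi-agent system (MAS) reaches a common trajectory through local exchanges of information, and the same exchanges spread the effect of a compromised agent \cite{PBB}. If the common trajectory is not to decay, the closed loop must retain undamped modes that all agents share. This is the form that the internal model principle \cite{FW} takes in synchronization \cite{WSA}. The protocol does not damp these modes, so they are the natural target of an attacker.

Moghadam and Modares \cite{MM} formulated this weakness as an internal model principle for the attacker. They consider identical marginally stable agents and attacks generated by a linear exosystem. Their main theorem (Theorem 2 of \cite{MM}) states that the network is destabilized when the exosystem shares an eigenvalue with the agents and a weighted sum of the attacks on root nodes is nonzero, and not otherwise. They infer that an attacker with no knowledge of the agent dynamics cannot destabilize the network. Later work added detection and mitigation schemes \cite{MMM} and treated discrete time \cite{MuM}. Barkai, Mirkin and Zelazo \cite{BMZ} proved that diffusive coupling never internally stabilizes agents with common unstable dynamics, directions counted. Barkai and Mor\u{a}rescu \cite{BM} showed that transmission dynamics can shift the synchronization frequency, so that even the designer may not know it exactly. These results concern one given network. They do not say what a single signal can do against an uncertain network, or whether a general attack must contain a model at all.

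We answer both questions for bounded state-independent attacks on synchronizing linear time-invariant (LTI) networks without exponentially growing modes. Neither an exosystem nor identical or marginally stable agents are assumed. The main result, Theorem 2, identifies the attacker's internal model as a distribution on frequency cells and proves matching upper and lower bounds on the damage in terms of it. For a simple imaginary pole exposed to the attack, it has the following consequences for the peak deviation.
\begin{enumerate}
\item Let $a$ be nonincreasing and $g$ nondecreasing. An attacker who knows no frequency and obeys $|f(t)|\le a(t)$ can exceed every multiple of $g(T)$ along a sequence of times if and only if $\int_0^\infty a^2/g^2=\infty$ (Theorem 3). Hence destabilization needs no model.
\item If the frequency is known to lie in a set $\Omega$, the best growth exponent of a bounded attack is $1-\frac12\dim_H\Omega$ along a sequence of times, and $1-\frac12\dim_P\Omega$ at all large times. Sustained linear growth can be guaranteed exactly when $\Omega$ is countable (Theorem 4).
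\end{enumerate}
The Fourier tools are classical. They are Nazarov's solution of the coefficient problem \cite{Naz}, which builds on \cite{Bang,dLKK}, and the Carleson--Hunt theorem \cite{Car,Hunt}, used as in Montgomery's maximal large sieve \cite{Mon}. The frequency sweep in Theorem 3 follows the construction of everywhere divergent power series \cite{Luz,DE}. The counting in Theorem 4 follows work on divergence sets of Fourier series \cite{Aub,BH1,BH2}. Our contribution is the two-sided principle, with one signal serving all networks, and the sharp attack rates that follow from it.

Section 2 fixes the class of networks. Section 3 proves the principle and its infinite-horizon forms. Section 4 draws the consequences for root nodes, non-root nodes and switching protocols. Section 5 contains examples and Section 6 concludes.

\section{Preliminaries}
This section collects the notation and describes the networks under study.

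\subsection{Graph Theory}
A digraph on $N$ nodes has weights $e_{ij}\ge0$, with $e_{ij}>0$ when node $i$ receives from node $j$. Its Laplacian is $\mathcal L$. A root node is a node with a directed path to every other node. If a root exists, zero is a simple eigenvalue of $\mathcal L$ and the other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts. The left null vector $w=[p_1,\dots,p_N]^T$ with $\sum_i p_i=1$ then has $p_i>0$ at root nodes and $p_i=0$ elsewhere \cite{Lewis}.

We write $\I$ for the imaginary unit, $|\cdot|$ for the Euclidean norm and $\partial$ for $d/dt$. The letter $C$ denotes constants that may change from line to line and never depend on time.

\subsection{Synchronizing Networks}
Collect the states of all agents and controllers in $\xi$, and write the closed loop as
\begin{equation}\label{eq:net}
\dot\xi=\mathcal A\xi+\mathcal Bf,\qquad y_i=\mathcal C_i\xi,\quad i=1,\dots,N,
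\end{equation}
with constant real matrices. The components $f^{(1)},\dots,f^{(M)}$ of $f$ are the scalar channels held by the attacker. The number $M$ is known to the attacker and is fixed whenever we quantify over networks.

\head{Assumption 1.} \textit{$\mathcal A$ has no eigenvalue with positive real part.}

\head{Assumption 2.} \textit{If $f=0$, then $y_i-y_j\to0$ for all $i,j$ and all initial states.}
\medskip

A \emph{network} is a system \eqref{eq:net} satisfying both assumptions. The main example has $N\ge2$ identical agents,
\begin{equation}\label{eq:std}
\begin{gathered}
\dot x_i=Ax_i+B(u_i+f_i),\qquad y_i=x_i,\\
u_i=cK\varepsilon_i,\qquad \varepsilon_i=\sum\nolimits_je_{ij}(x_j-x_i),
\end{gathered}
\end{equation}
where $u_i,f_i\in\mathbb R^m$ and $c>0$. The attacker holds the actuators of a set $\mathcal S$ of agents, and $f_i=0$ for $i\notin\mathcal S$. We call \eqref{eq:std} a \emph{standard network} if the graph has a root, $A$ has no eigenvalue with positive real part, and $A-c\lambda_iBK$ is Hurwitz for $i\ge2$. The setting of \cite{MM} is the case where $A$ is also semisimple with imaginary spectrum.

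The \emph{oscillator network} of frequency $\omega>0$ has a rooted graph and
\begin{equation}\label{eq:osc}
A=\omega J,\quad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B=K^T=\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation}
It is standard. Indeed, $(A-c\lambda_iBK)v=sv$ gives $|v|^2\operatorname{Re}s=-c|v_1|^2\operatorname{Re}\lambda_i$, and $v_1=0$ forces $v=0$. For $\omega=0$ we take instead $A=0$ and $B=K=1$.

\section{Synchronizing Networks under Attack}
We first identify the part of a network that an attack can excite. We then prove the internal model principle on a finite horizon, and finally let the horizon grow.

\subsection{Attack Modeling and Analysis}
An \emph{attack} is a bounded measurable function $f:[0,\infty)\to\mathbb R^M$, chosen in advance. Let $\delta_i$ be the difference between the attacked and the unattacked output of agent $i$, from the same initial state. Thus $\delta_i$ is the zero-state response of $G_i(s)=\mathcal C_i(sI-\mathcal A)^{-1}\mathcal B$ to $f$. Define the peak and mean deviations
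\[
D_i(T)=\max_{t\le T}|\delta_i(t)|,\qquad \bar D_i(T)=\frac2T\int_{T/2}^T|\delta_i|\,dt,
\]
so that $\bar D_i\le D_i$. The attack \emph{destabilizes} the network if every $\delta_i$ is unbounded.

\head{Definition 1.} A frequency $\omega\ge0$ is \emph{exposed} if $\I\omega$ is a pole of $G_i$. Its \emph{order} $q(\omega)$ is the largest order of this pole among the entries of $G_i$. The set of exposed frequencies is $\W$, and $\pm\W=\W\cup(-\W)$.

\head{Lemma 1.} The set $\W$ and the orders do not depend on $i$. There are matrix polynomials $P_\omega$ of degree $q(|\omega|)-1$, independent of $i$, such that
\begin{equation}\label{eq:kernel}
\mathcal C_ie^{\mathcal At}\mathcal B=\sum_{\omega\in\pm\W}P_\omega(t)e^{\I\omega t}+H_i(t),
\end{equation}
where $H_i$ decays exponentially. Moreover $|\delta_i-\delta_j|\le C\sup|f|$, and $y_i-y_j\to0$ whenever $f\to0$.

\begin{pf}
Assumption 1 gives a decomposition of this form for each $i$. By Assumption 2, the difference of the undamped parts for agents $i$ and $j$ tends to zero. It is an exponential polynomial with imaginary exponents, so it vanishes identically. Therefore $\delta_i-\delta_j=(H_i-H_j)*f$, which gives the last two claims. \done
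\end{pf}

\head{Lemma 2.} In a standard network, $\W=\emptyset$ if $\mathcal S$ contains no root node. Otherwise $\W$ consists of all $\omega\ge0$ for which $\I\omega$ is an eigenvalue of $A$, and $q(\omega)$ is the size of its largest Jordan block. If $\Pi_\omega$ is the corresponding spectral projection, then
\begin{equation}\label{eq:P}
P_\omega(t)f=e^{(A-\I\omega I)t}\Pi_\omega B\bar f,\qquad \bar f=\sum\nolimits_{j\in\mathcal S}p_jf_j .
\end{equation}

\begin{pf}
Since $w^T\mathcal L=0$, the mean $z=\sum_ip_i\delta_i$ satisfies
\begin{equation}\label{eq:mean}
\dot z=Az+B\bar f,\qquad z(0)=0 .
\end{equation}
Since $\sum_ip_i=1$, its impulse response has the same undamped part as \eqref{eq:kernel}. This proves \eqref{eq:P} and the first claim. Let $q$ be the size of the largest block at $\I\omega$, and let $\eta$ be a nonzero row of $(A-\I\omega I)^{q-1}\Pi_\omega$. Then $\eta A=\I\omega\eta$. If $\eta B=0$, then $\I\omega$ would be an eigenvalue of $A-c\lambda_2BK$. Hence $P_\omega$ has degree exactly $q-1$ when $\mathcal S$ contains a root. \done
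\end{pf}

For one fixed network and one fixed attack, destabilization is decided by an elementary test.

\begin{thm}
If, for some $\omega\in\W$, the function
\[
Z_\omega(t)=\int_0^tP_\omega(t-s)e^{-\I\omega s}f(s)\,ds
\]
is unbounded, then the attack $f$ destabilizes the network. Otherwise every $\delta_i$ is bounded.
\end{thm}

\begin{pf}
Define $Z_{\omega,k}$ like $Z_\omega$, with the $k$th derivative of $P_\omega$ in place of $P_\omega$. By \eqref{eq:kernel} and Taylor's formula, uniformly in $t\ge0$ and $\tau\in[0,1]$,
\[
\delta_i(t+\tau)=\sum_{\omega\in\pm\W}\sum_k\frac{\tau^ke^{\I\omega\tau}}{k!}\,e^{\I\omega t}Z_{\omega,k}(t)+O(1).
\]
Taking $\tau=0$ and using $Z_{-\omega}=\overline{Z_\omega}$ gives the second claim. The finitely many functions $\tau^ke^{\I\omega\tau}$ are linearly independent on $[0,1]$. So if one $\delta_i$ is bounded, all $Z_{\omega,k}$ are bounded. This gives the first claim. \done
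\end{pf}

\head{Remark 1.} In the setting of \cite{MM}, a bounded exosystem attack has $\bar f=\sum_\nu c_\nu e^{\I\nu t}$ up to exponentially decaying terms. The test becomes $\Pi_\omega Bc_\omega\ne0$ for some $\omega\in\W$. This is the criterion of \cite{MM} with a condition on directions added, and that condition is needed. Take $A=J$ and $B=K=I_2$, and attack one root with $\dot f_j=-Jf_j$, $f_j(0)\neq0$. The two spectra coincide and $\bar f\ne0$, yet $z(t)=p_je^{Jt}\int_0^te^{-2Js}ds\,f_j(0)$ is bounded.

\subsection{A Two-Sided Internal Model Principle}
We now let one attack face all networks. For a horizon $T\ge1$, the \emph{cells} are the intervals $[k/T,(k+1)/T)$, $k=0,1,2,\dots$

\head{Definition 2.} A \emph{model} at horizon $T$ assigns weights $\mu(I)\ge0$ to the cells, with $\sum_I\mu(I)\le1$. Let $\mu[\omega]$ be the weight of the cell containing $\omega$. The \emph{score} of $\mu$ against a network is
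\[
S_\mu(T)=\max_{\omega\in\W}\;T^{q(\omega)}\sqrt{\mu[\omega]},
\]
with $S_\mu(T)=0$ if $\W=\emptyset$.
\medskip

\begin{thm}(\textbf{Two-Sided Internal Model Principle})

\noindent
Each network has constants $c_1,C_1>0$, depending on that network only, such that the following holds for all $T\ge1$ and $\rho>0$.
\begin{enumerate}
\item For every model $\mu$ there is an attack with $|f|\le\rho$, depending only on $(\mu,T,\rho,M)$, such that every agent of every network satisfies
\begin{equation}\label{eq:lower}
\bar D_i(T)\ge\rho\,\big(c_1S_\mu(T)-1\big).
\end{equation}
This remains true if the attack is changed outside $[T/2,T]$.
\item For every attack with $|f|\le\rho$ there is a model $\mu$, depending only on $(f,T,\rho)$, such that every agent of every network satisfies
\begin{equation}\label{eq:upper}
D_i(T)\le C_1\rho\,\big(S_\mu(T)+1\big).
\end{equation}
\end{enumerate}
\end{thm}

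The resonance of \cite{MM} is the extreme case $q(\omega)=1$, $\mu[\omega]=1$. The proof needs three lemmas. Fix a smooth function $\phi$ with compact support in $(0,1)$, with $0\le\phi\le2$ and $\int\phi=1$. The first lemma is a weighted form of Nazarov's theorem \cite{Naz}, and we reproduce his argument.

\head{Lemma 3.} Let $b_l\ge0$ and $\sum_{l\ge0}b_l^2\le1$. There is a measurable $v:(0,1)\to[-1,1]$ such that
\[
\Big|\int_0^1\phi(\tau)v(\tau)e^{-2\pi\I l\tau}d\tau\Big|\ge\frac{b_l}{54}\quad\text{for all }l\ge0 .
\]

\begin{pf}
Let $\chi_l$ be $\cos2\pi l\tau$ or $\sin2\pi l\tau$, chosen so that $m_l=\int\phi\chi_l^2\ge1/2$. For signs $\sigma_l=\pm1$, put $h_\sigma=\sum_l\sigma_lb_l\chi_l$. Orthogonality gives $\int_0^1 h_\sigma^2\le1$, so $\int\phi h_\sigma^2\le2$.

Let $\Gamma(x)=\sqrt{1+x^2}$. The map $\sigma\mapsto h_\sigma$ is continuous from the compact product space of signs into $L^2(0,1)$, and $\Gamma$ is Lipschitz. Hence some $\sigma$ maximizes $\int\phi\,\Gamma(h_\sigma)$. Put $h=h_\sigma$ and $v=\Gamma'(h)$, so that $|v|\le1$.

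Fix $l$ with $b_l>0$. Reversing $\sigma_l$ replaces $h$ by $\tilde h=h-2\sigma_lb_l\chi_l$. Between $h$ and $\tilde h$ we have $\Gamma''\ge\Theta^{-3/2}$, where $\Theta=1+h^2+\tilde h^2$. Maximality and Taylor's formula give
\[
0\ge-2\sigma_lb_l\int\phi v\chi_l+2b_l^2\int\phi\chi_l^2\Theta^{-3/2}.
\]
Also $\int\phi\chi_l^2\Theta\le m_l+4\le9m_l$. Jensen's inequality for the probability density $\phi\chi_l^2/m_l$ yields
\[
\int\phi\chi_l^2\Theta^{-3/2}\ge m_l\,9^{-3/2}\ge\frac1{54}.
\]
So $|\int\phi v\chi_l|\ge b_l/54$. Up to sign, $\int\phi v\chi_l$ is the real or the imaginary part of the integral in the statement. \done
\end{pf}

For an attack $f$, set
\[
F(t,\omega)=\int_0^te^{-\I\omega s}f(s)\,ds,\quad F_T^*(\omega)=\max_{t\le T}|F(t,\omega)| .
\]
The Carleson--Hunt theorem for Fourier integrals \cite{Car,Hunt,Gra} gives an absolute constant $\kappa$ such that, for all $h\in L^2(0,\infty)$,
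\begin{equation}\label{eq:CH}
\int_{\mathbb R}\sup_{t>0}\Big|\int_0^te^{-\I\omega s}h(s)ds\Big|^2d\omega\le\kappa\int_0^\infty|h|^2 .
\end{equation}
Summing over components extends \eqref{eq:CH} to vector-valued $h$. The next lemma is a continuous-time form of the maximal large sieve \cite{Mon}.

\head{Lemma 4.} With the sum taken over the cells at horizon $T$,
\[
\sum_I\sup_{\omega\in I}F_T^*(\omega)^2\le4\kappa T\int_0^T|f|^2 .
\]

\begin{pf}
Let $\omega,\nu\in I$ and $\theta=\omega-\nu$. Integration by parts gives
\[
F(t,\omega)=e^{-\I\theta t}F(t,\nu)+\I\theta\int_0^te^{-\I\theta s}F(s,\nu)\,ds .
\]
Since $|\theta|T\le1$, we get $F_T^*(\omega)\le2F_T^*(\nu)$. Hence $\sup_I(F_T^*)^2\le4T\int_IF_T^*(\nu)^2d\nu$. Sum over $I$ and apply \eqref{eq:CH} to the restriction of $f$ to $[0,T]$. \done
\end{pf}

The last lemma shows that a large Fourier coefficient near an exposed frequency must appear in the output of each agent. Neither the other modes nor the earlier part of the attack can cancel it.

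\head{Lemma 5.} Fix a network, an agent $i$ and $\omega\in\W$ of order $q$. There are a channel $r$ and a constant $C$ with the following property. Let $U=(t_0,t_0+L)$ with $t_0\ge0$ and $L\ge1/(2M)$. Let $|\nu-\omega|\le4/L$ and
\begin{equation}\label{eq:psi}
\psi(t)=\phi\Big(\frac{t-t_0}L\Big)e^{-\I\nu(t-t_0)} .
\end{equation}
If, on $U$, an attack uses only channel $r$ and satisfies $|f|\le\rho$, then
\[
\Big|\int_U\psi f^{(r)}\Big|\le CL^{-q}\Big(\int_U|\delta_i|+\rho L\Big).
\]

\begin{pf}
Choose an entry of $G_i$ with a pole of order $q$ at $\I\omega$. Let $r$ be its column, and let $y$ be the component of $\delta_i$ given by its row. Write that row as $[n_1,\dots,n_M]/d$, where $d$ is the least common denominator. Then $d$ has a zero of order exactly $q$ at $\I\omega$, and $n_r(\I\omega)\ne0$.

In the sense of distributions, $d(\partial)y=\sum_kn_k(\partial)f^{(k)}$. On $U$ this reads $d(\partial)y=n_r(\partial)f^{(r)}$. By B\'ezout's identity there are complex polynomials $X,Y$ with $Xn_r+Y(s-\I\omega)^q=1$. Therefore, on $U$,
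\begin{equation}\label{eq:bez}
f^{(r)}=Q_1(\partial)y+Q_2(\partial)f^{(r)},
\end{equation}
where $Q_1=Xd$ and $Q_2=Y(s-\I\omega)^q$. Both polynomials are divisible by $(s-\I\omega)^q$.

Write $\psi(t)=e^{-\I\omega(t-t_0)}\vartheta((t-t_0)/L)$, where $\vartheta(\tau)=\phi(\tau)e^{-\I(\nu-\omega)L\tau}$. Since $|\nu-\omega|L\le4$, each derivative of $\vartheta$ has a bound that depends only on its order. For $Q\in\{Q_1,Q_2\}$,
\[
Q(-\partial)\psi=e^{-\I\omega(t-t_0)}\,Q(\I\omega-\partial)\Big[\vartheta\Big(\frac{t-t_0}L\Big)\Big].
\]
The operator $Q(\I\omega-\partial)$ contains only derivatives of order at least $q$. As $L\ge1/(2M)$, it follows that $|Q(-\partial)\psi|\le CL^{-q}$. Testing \eqref{eq:bez} against $\psi$ gives
\[
\int_U\psi f^{(r)}=\int_Uy\,Q_1(-\partial)\psi+\int_Uf^{(r)}Q_2(-\partial)\psi,
\]
and the claim follows. \done
\end{pf}

\head{Proof of Theorem 2.} For Part 1, put $L=T/(2M)$ and $\nu_l=2\pi l/L$, $l\ge0$. Assign each cell to a point $\nu_l$ nearest to its left endpoint. Every $\omega$ in that cell then satisfies
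\[
|\omega-\nu_l|\le\pi/L+1/T\le4/L .
\]
Let $b_l^2$ be the total weight of the cells assigned to $\nu_l$, and take $v$ from Lemma 3. Divide $[T/2,T]$ into $M$ windows $U_r=(t_r,t_r+L)$. On $U_r$, set
\[
f^{(r)}(t)=\rho\,v\big((t-t_r)/L\big),
\]
and set the other channels to zero. This construction does not involve the network.

Now fix a network, an agent $i$ and $\omega\in\W$ of order $q$. Let the cell of $\omega$ be assigned to $\nu_l$, so that $b_l\ge\sqrt{\mu[\omega]}$. Take $r$ from Lemma 5, and define $\psi$ by \eqref{eq:psi} with $t_0=t_r$ and $\nu=\nu_l$. Lemma 3 gives
\begin{equation}\label{eq:corr}
\Big|\int_{U_r}\psi f^{(r)}\Big|\ge\frac{\rho L}{54}\sqrt{\mu[\omega]} .
\end{equation}
By Lemma 5,
\[
\int_{U_r}|\delta_i|\ge\rho L\Big(\frac{L^q\sqrt{\mu[\omega]}}{54\,C}-1\Big).
\]
Multiply by $2/T=1/(ML)$ and take the worst constant over the finitely many pairs $(i,\omega)$. This gives \eqref{eq:lower}, which is trivial if $\W=\emptyset$. Only the values of $f$ on $[T/2,T]$ were used.

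For Part 2, note that for $k\ge1$
\[
\int_0^t(t-s)^ke^{-\I\omega s}f(s)ds=k\int_0^t(t-s)^{k-1}F(s,\omega)ds .
\]
For $t\le T$ the norm of this expression is at most $T^kF_T^*(\omega)$. Since $f$ is real, $F_T^*(-\omega)=F_T^*(\omega)$. So \eqref{eq:kernel} gives, for $T\ge1$,
\begin{equation}\label{eq:DF}
D_i(T)\le C\Big(\sum_{\omega\in\W}T^{q(\omega)-1}F_T^*(\omega)+\sup|f|\Big),
\end{equation}
with $C$ depending only on the network. Define
\[
\mu(I)=\frac{\sup_{\omega\in I}F_T^*(\omega)^2}{4\kappa\rho^2T^2}.
\]
This is a model by Lemma 4. Substituting $F_T^*(\omega)\le2\rho T\sqrt{\kappa\,\mu[\omega]}$ in \eqref{eq:DF} proves \eqref{eq:upper}. \done

\subsection{Attack Analysis: Unknown and Uncertain Modes}
We next determine the growth that one attack can guarantee on an infinite horizon.

\head{Definition 3.} Let $\Omega\subseteq[0,\infty)$ and let $g$ be a positive function. An attack \emph{attains $g$ intermittently} on $\Omega$ if
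\[
\limsup_{T\to\infty}\frac{D_i(T)}{T^{q(\omega)-1}g(T)}=\infty
\]
for every network, every $\omega\in\W\cap\Omega$ and every agent $i$. It attains $g$ \emph{persistently} if the same holds with $\liminf$.
\medskip

The factor $T^{q(\omega)-1}$ is the growth of the impulse response, and it equals one for simple poles. We call the cells at horizon $2^k$ the cells of \emph{generation} $k$.

Two facts will be used repeatedly. First, let $a>0$ be nonincreasing and let $\mu_k$ be a model at horizon $2^k$, $k\ge1$. Put $f=0$ on $[0,1)$. On $[2^{k-1},2^k)$, use the attack of Theorem 2 for $\mu_k$ with amplitude $a(2^k)$. Then $|f|\le a$, and for all $k$, $i$ and $\omega\in\W$,
\begin{equation}\label{eq:block}
D_i(2^k)\ge a(2^k)\Big(c_12^{kq(\omega)}\sqrt{\mu_k[\omega]}-1\Big).
\end{equation}
Second, consider the oscillator network of frequency $\omega\ge0$ on a complete graph with $M$ attacked nodes. By Lemma 2 it has $\W=\{\omega\}$ and $q(\omega)=1$. For this network \eqref{eq:DF} becomes
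\begin{equation}\label{eq:test}
D_i(T)\le C\big(F_T^*(\omega)+\sup|f|\big).
\end{equation}

\begin{thm}
Let $a,g:[0,\infty)\to(0,\infty)$, with $a$ nonincreasing and $g$ continuous and nondecreasing.
\begin{enumerate}
\item If $\int_0^\infty a^2/g^2=\infty$, some attack with $|f|\le a$ attains $g$ intermittently on $[0,\infty)$.
\item If $\int_0^\infty a^2/g^2<\infty$, then any set on which an attack with $|f|\le a$ attains $g$ intermittently has Lebesgue measure zero.
\end{enumerate}
\end{thm}

\begin{pf}
For Part 1, define for $k\ge1$
\[
\beta_k=\min\Big\{1,\frac{2^ka(2^k)^2}{g(2^k)^2}\Big\},\quad s_k=\sum_{j=1}^k\beta_j,\quad \ell_k=\frac{\beta_k}{s_k}.
\]
Since $a^2/g^2$ is nonincreasing, Cauchy condensation gives $s_k\to\infty$. Then $\sum_k\ell_k=\infty$, because $\sum_{j<k\le j'}\ell_k\ge1-s_j/s_{j'}$. The sum still diverges over $\mathcal K=\{k:\ell_k\ge2^{-k}\}$.

Lay closed intervals $\Lambda_k$ of length $\ell_k$, $k\in\mathcal K$, end to end from $0$ until they cover $[0,1]$. Start again from $0$ until they cover $[0,2]$, and so on. Every $\omega\ge0$ lies in infinitely many $\Lambda_k$.

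The interval $\Lambda_k$ meets at most $2^k\ell_k+2\le3\cdot2^k\ell_k$ cells of generation $k$. Let $\mu_k$ be the uniform distribution on these cells, and let $\mu_k=0$ for $k\notin\mathcal K$. For $\omega\in\W\cap\Lambda_k$, \eqref{eq:block} yields
\[
\frac{D_i(2^k)}{2^{k(q(\omega)-1)}g(2^k)}\ge c_1\sqrt{\frac{s_k}3}-\frac{a(0)}{g(0)} .
\]
The right side tends to infinity, which proves Part 1.

For Part 2, $f/g$ is square integrable. By \eqref{eq:CH}, for almost every $\omega$ the function $\Phi(t)=\int_0^te^{-\I\omega s}f(s)/g(s)\,ds$ is bounded. For such $\omega$,
\[
|F(t,\omega)|=\Big|g(t)\Phi(t)-\int_0^t\Phi\,dg\Big|\le2g(t)\sup|\Phi| .
\]
By \eqref{eq:test}, the oscillator network of frequency $\omega$ has $D_i(T)=O(g(T))$. \done
\end{pf}

Between a known frequency and an unknown one, the growth is governed by the dimension of the set of candidates. We use two standard facts \cite{Fal}. The Hausdorff dimension $\dim_H\Omega$ may be computed from covers by dyadic cells. The packing dimension $\dim_P\Omega$ is the infimum of those $s$ for which $\Omega$ is covered by countably many bounded sets, each meeting $O(2^{ks})$ cells of generation $k$.

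\begin{thm}
Let $\Omega\subseteq[0,\infty)$ be nonempty, $\rho>0$ and $0\le\gamma<1/2$. Consider attacks with $|f(t)|\le\rho(1+t)^{-\gamma}$.
\begin{enumerate}
\item The supremum of the $\alpha>0$ for which some such attack attains $T^\alpha$ intermittently on $\Omega$ is
\[
1-\gamma-\tfrac12\dim_H\Omega .
\]
\item The corresponding supremum for persistent attainment is
\[
1-\gamma-\tfrac12\dim_P\Omega .
\]
\item Let $\gamma=0$. There is an attack with $\liminf_TD_i(T)/T^{q(\omega)}>0$ for every network, every $\omega\in\W\cap\Omega$ and every $i$ if and only if $\Omega$ is finite or countably infinite.
\end{enumerate}
\end{thm}

\begin{pf}
We first construct the attacks, with $a(t)=\rho(1+t)^{-\gamma}$. In Parts 1 and 2, let $\alpha>0$ be below the stated value. Choose $s$ above the relevant dimension with $\alpha<1-\gamma-s/2$. By \eqref{eq:block}, the ratio $D_i(2^k)/2^{k(q(\omega)-1+\alpha)}$ tends to infinity along any sequence of $k$ on which
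\begin{equation}\label{eq:need}
\mu_k[\omega]\ge c(\omega)\,2^{-ks},\qquad c(\omega)>0 .
\end{equation}

If $s>\dim_H\Omega$, then for each $r\ge1$ the set $\Omega$ has a cover by cells of generations at least $r$ with $\sum|I|^s\le2^{-r}$. Put $\mu_k(I)=|I|^s$ if $I$ has generation $k$ and occurs in one of these covers, and $\mu_k(I)=0$ otherwise. Each $\mu_k$ is a model, and each $\omega\in\Omega$ satisfies \eqref{eq:need} for infinitely many $k$.

If $s>\dim_P\Omega$, write $\Omega=\bigcup_{r\ge1}\Omega_r$, where each $\Omega_r$ is nonempty and bounded and meets $O(2^{ks})$ cells of generation $k$. Let $\mu_{k,r}$ be uniform on those cells, and put $\mu_k=\sum_r2^{-r}\mu_{k,r}$. Each $\omega\in\Omega$ satisfies \eqref{eq:need} for all $k$. Since $D_i$ is nondecreasing, the bound extends from $T=2^k$ to all large $T$. If $\Omega$ is countable, take the $\Omega_r$ to be single points. Then \eqref{eq:need} holds with $s=0$, and \eqref{eq:block} gives the attack in Part 3.

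Conversely, let $f$ attain $T^\alpha$ on $\Omega$, and put
\[
E_k=\{\omega\ge0:F^*_{2^k}(\omega)\ge2^{k\alpha}\}.
\]
By \eqref{eq:test} and the monotonicity of $F_T^*$ in $T$, each $\omega\in\Omega$ lies in infinitely many $E_k$. In the persistent case it lies in all but finitely many. Since $\gamma<1/2$, we have $\int_0^T|f|^2\le CT^{1-2\gamma}$. Lemma 4 then shows that $E_k$ meets at most $C2^{k\zeta}$ cells of generation $k$, where
\[
\zeta=2(1-\gamma-\alpha).
\]
As $\Omega$ is nonempty, $\zeta\ge0$. For $s>\zeta$, the cells counted in the generations $k\ge r$ cover $\Omega$, and
\[
\sum|I|^s\le C\sum_{k\ge r}2^{k(\zeta-s)}\to0\quad\text{as }r\to\infty .
\]
So $\dim_H\Omega\le\zeta$. In the persistent case, $\Omega$ is covered by the bounded sets $\bigcap_{k\ge r}E_k$, so $\dim_P\Omega\le\zeta$. This proves Parts 1 and 2.

For an attack as in Part 3, \eqref{eq:test} shows that $\Omega$ is covered by the sets
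\[
\{\omega\ge0:F^*_{2^k}(\omega)\ge2^k/r\text{ for all }k\ge r\},\quad r=1,2,\dots
\]
By Lemma 4, the $r$th set meets at most $4\kappa\rho^2r^2$ cells of each generation $k\ge r$. It is therefore finite, and $\Omega$ is countable. \done
\end{pf}

\section{Discussion}
This section returns to identical agents and interprets the results in terms of the graph.

\subsection{Attack on root nodes}

\head{Corollary 1.} For each $m$ and $\rho>0$ there is one signal $f:[0,\infty)\to\mathbb R^m$ with $|f(t)|\le\rho(1+t)^{-1/2}$ and the following property. Inject it into any one root node of any standard network with $m$ inputs per agent whose matrix $A$ is not Hurwitz. Then, for every initial state, every $x_i$ is unbounded, while $\varepsilon_i\to0$ and $u_i+f_i\to0$ for all agents, including the attacked one. No bounded signal of finite energy has this property.

\begin{pf}
Apply Theorem 3 with $M=m$, $a(t)=\rho(1+t)^{-1/2}$ and $g=1$. Let $q$ be the size of the largest Jordan block of $A$ on the imaginary axis. By Lemma 2, $\limsup_TD_i(T)/T^{q-1}=\infty$. The unattacked state is $O(T^{q-1})$ on $[0,T]$, so $x_i$ is unbounded. The two limits follow from Lemma 1. If $f$ is bounded and square integrable, then \eqref{eq:CH} and \eqref{eq:DF} show that the network stays bounded for almost every frequency $\omega$ in \eqref{eq:osc}. For $m>1$, pad $B$ and $K$ with zeros. \done
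\end{pf}

\head{Remark 2.} The inference in \cite[Remark 4]{MM}, that an uninformed attacker cannot destabilize the network, therefore does not extend beyond exosystem attacks. Keeping the modes secret slows the divergence but does not prevent it. By Lemma 1, the attack changes each tracking error by at most $C\rho$, and $\rho$ is arbitrary. We do not claim that it escapes a detector that uses an exact model or absolute measurements.
\medskip

For oscillator networks, the role of the graph can be made explicit.

\head{Corollary 2.} Fix a rooted graph, $c>0$, an attacked set $\mathcal S$, an agent $i$ and $0<\omega_-\le\omega_+<\infty$. Put $\bar p=\sum_{j\in\mathcal S}p_j$. Let $\Omega\subseteq[\omega_-,\omega_+]$ meet exactly $n\ge1$ cells at horizon $T\ge1$. For the networks \eqref{eq:osc}, the guaranteed damage
\[
V(T,\Omega)=\sup_{|f_j|\le1,\;j\in\mathcal S}\ \inf_{\omega\in\Omega}D_i(T)
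\]
satisfies
\[
c_2\frac{\bar p\,T}{\sqrt n}-C_0\le V(T,\Omega)\le C_2\frac{\bar p\,T}{\sqrt n}+C_0 .
\]
Here $c_2,C_2>0$ are absolute, and $C_0$ is independent of $T$ and $\Omega$.

\begin{pf}
The differences $\delta_i-z$ obey a linear system with bounded input, whose matrix is Hurwitz and continuous in $\omega$. By compactness, $|\delta_i-z|\le C_0$ uniformly on $[\omega_-,\omega_+]$. Identify $\mathbb R^2$ with $\mathbb C$. Then \eqref{eq:mean} reads $\dot z=\I\omega z+\bar f$ with $|\bar f|\le\bar p$, so $|z(t)|=|\int_0^te^{-\I\omega s}\bar f\,ds|$.

Lemma 4, applied to $\bar f$, shows that $\max_{t\le T}|z|\le2\bar pT\sqrt{\kappa/n}$ throughout one of the $n$ cells. This is the upper bound.

For the lower bound, let $\mu$ be uniform on the $n$ cells. Inject the attack of Theorem 2 for $M=\rho=1$ into every node of $\mathcal S$. For $\omega\in\Omega$, \eqref{eq:corr} and integration by parts give
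\[
\begin{aligned}
\frac{\bar p\,T}{108\sqrt n}&\le\Big|\int\psi\bar f\Big|=\Big|\int(\dot\psi+\I\omega\psi)z\Big|\\
&\le\big(\|\phi'\|_{L^1}+4\big)\max_{t\le T}|z(t)| .
\end{aligned}
\]
This proves the claim. \done
\end{pf}

\subsection{Attack on non-root nodes}
If $\mathcal S$ contains no root of a standard network, then $\W=\emptyset$ by Lemma 2. Part 2 of Theorem 2 gives $D_i(T)\le C_1\sup|f|$ for all $T$, whatever the waveform. For a non-Hurwitz $A$, access to a root is thus necessary and sufficient for destabilization by a bounded actuator attack. Knowledge of the modes affects only the rate.

\subsection{Switching and nonlinear protocols}
Our upper bounds use time invariance. The destabilizing effect of the model-free attack does not.

\head{Corollary 3.} Let $\dot x_i=Ax_i+B(u_i+f_i)$, where $(A,B)$ is stabilizable and $A$ has an eigenvalue on the imaginary axis and none to its right. Let $f$ be the signal constructed for Corollary 1.
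\begin{enumerate}
\item Let the protocol, possibly nonlinear and time varying, have global solutions and satisfy $\sum_ip_iu_i=0$ for a fixed probability vector $p$. Injecting $f$ at any one node $j$ with $p_j>0$ makes $\max_i|\delta_i|$ unbounded.
\item Let $u_i=\sum_jK_{ij}(t)(x_j-x_i)$ with arbitrary measurable, locally bounded gains. For each agent $i$ there is a node $j$ such that injecting $f$ at $j$ alone makes $\delta_i$ unbounded.
\end{enumerate}

\begin{pf}
The system $\dot z=Az+Bf$ with output $z$ is a network with $N=1$. By stabilizability it has an exposed frequency, so its zero-state response $z$ is unbounded by Theorem 3. In Part 1, $\sum_ip_i\delta_i=p_jz$. In Part 2, injecting $f$ at all nodes gives $\delta_i=z$ for every $i$. By superposition, $z$ is the sum of the $N$ responses of agent $i$ to single-node attacks, and one of them must be unbounded. \done
\end{pf}

Part 1 covers, for instance, a common odd coupling function on switching undirected graphs.

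\section{Examples}
The examples are analytical and use the oscillator network \eqref{eq:osc} with one attacked root. For $\omega=1$ these are the agents simulated in \cite{MM}.

\head{Example 1.} Suppose that eavesdropping locates $\omega$ in a closed interval of length $\Delta>0$ inside $[\omega_-,\omega_+]$. For a sinusoid $\sin\nu t$ with $\nu\ge0$, some admissible $\omega$ has $|\omega-\nu|\ge\Delta/2$. Then $|F(t,\omega)|\le4/\Delta$, and that network stays bounded. In Corollary 2, however, $n$ is of order $1+\Delta T$. Up to an additive constant, the best attack therefore guarantees damage of order
\[
\bar p\,\min\big\{T,\sqrt{T/\Delta}\big\}.
\]

\head{Example 2.} With $n$ candidate frequencies and large $T$, dividing the amplitude equally among $n$ sinusoids gives damage of order $T/n$. The optimum is of order $T/\sqrt n$. If the candidates form a middle-thirds Cantor set, both exponents in Theorem 4 for $\gamma=0$ equal $1-\frac{\log2}{2\log3}\approx0.685$.

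\head{Example 3.} With no information on $\omega$, Theorem 3 gives a bounded attack that attains $\sqrt{T\log T}$ intermittently at every frequency. For $\epsilon>0$, no bounded attack attains $\sqrt{T(\log T)^{1+\epsilon}}$ on a set of positive measure.

\section{Conclusion}
For bounded state-independent attacks on synchronizing LTI networks without exponentially growing modes, the attacker's internal model is a distribution on frequency cells. Up to network-dependent constants, the damage caused through a mode is proportional to the square root of the weight of its cell, and no waveform does better. Sustained growth at the full resonant rate can be guaranteed only on a countable list of frequencies. Destabilization itself requires no knowledge of the modes, and can be achieved while all disagreements vanish. The exact constants, and matching upper bounds for time-varying networks, are not determined here.

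\end{document}
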